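# $K$-user Interference Channels with Symmetric Link Strengths and Generic Direct Gains: Exact Secure Generalized Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real $K$-user ($K\ge3$) Gaussian interference channel with confidential messages, where every direct link has strength $\mathrm{SNR}$ and every cross link has strength $\mathrm{SNR}^\alpha$, up to fixed nonzero coefficients. We find the secure sum generalized degrees of freedom for every $\alpha\ge0$, for all cross coefficients and almost all direct coefficients. The upper bound holds for all coefficients, and so does the matching lower bound when $\alpha\le2/3$ or $\alpha\ge2$. In particular, the very strong interference rate of He and Yener is within a constant of the secrecy sum capacity. The main new tool is a layered scheme that aligns signals over a field in which the reciprocal direct coefficients satisfy exactly one linear relation. As a by-product, under the same conditions, we find the exact trade-off between generalized degrees of freedom and information leakage.

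## I. INTRODUCTION

When messages are confidential, a cross link plays two roles. It exposes a message to an unintended receiver, and it carries the signals that hide that message. Strengthening the cross links may therefore raise or lower the secrecy rate. This paper determines which of the two happens, and by how much, for three or more users.

He and Yener [1] studied the $K$-user channel with unit cross gains and direct gain $b$. Under very strong interference, their nested lattice code achieves a fraction $(K-2)/(K-1)$ of the interference-free rate, less a constant. For $K=3$ and fixed $b$, their layered code approaches $3/4$ secure degrees of freedom as $b\to0$ or $b\to\infty$. They give no upper bound. The fraction $(K-2)/(K-1)$ also appears for fading channels in [2]. Xie and Ulukus [3] later proved that the secure sum degrees of freedom equal $K(K-1)/(2K-1)$ for almost every fixed channel matrix.

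The effect of interference strength is measured by the generalized degrees of freedom (GDoF), a function of $\alpha=\log\mathrm{INR}/\log\mathrm{SNR}$. Without secrecy, the symmetric channel follows the "W" curve [4], [5]. With secrecy, Chen [6] found the curve for two users and almost all coefficients, following work on the deterministic model [7]. For $K\ge3$, the published exact results known to us are $\alpha\le1/2$, where secrecy is free [8], and $\alpha=1$ [3].

We find the whole curve for every $K\ge3$. The secure GDoF per user is the piecewise linear function through the points
$$(0,1),\ \Big(\tfrac12,\tfrac12\Big),\ \Big(\tfrac23,\tfrac{2K-3}{3K-3}\Big),\ \Big(1-\tfrac1{2K},\tfrac12\Big),\ \Big(1,\tfrac{K-1}{2K-1}\Big),\ \Big(2-\tfrac1K,1-\tfrac1K\Big),\ \Big(2,\tfrac{K-2}{K-1}\Big),$$
and is constant for $\alpha\ge2$. This function is an upper bound for all nonzero coefficients. It is attained if $\alpha\notin(2/3,2)$, or if the direct coefficients are algebraically independent over the field generated by the cross coefficients. The cross coefficients are arbitrary. Thus the channel of [1] attains the whole curve after an arbitrarily small relative change of its direct gains. For exactly equal direct gains and $2/3<\alpha<2$, we claim only the upper bound.

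Our scheme uses cooperative jamming [9], aligned with the unintended messages as in [3], [6]. In [3], each jammer uses a constellation that is nearly invariant under its own direct gain. This device does not carry over to $\alpha\ne1$, where the direct gain moves a signal to a different power level. We instead make the constellation nearly invariant under the single number
$$\beta=\frac{1/h_{KK}}{1/h_{11}+\dots+1/h_{K-1,K-1}},$$
where the $h_{ii}$ are the direct coefficients. The $K$ jamming signals then occupy only $K-1$ dimensions on the cross links, and any $K-1$ of them fill those dimensions.

As a by-product, under the same conditions, we obtain the GDoF for every permitted amount of leakage, from full secrecy to no secrecy constraint.

Section II gives the model. Section III derives the upper bound. Section IV presents the scheme, the leakage trade-off and a comparison with earlier results. Section V concludes.

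## II. SYSTEM MODEL

There are $K\ge3$ source–destination pairs. Destination $i$ receives
$$Y_i=b\,h_{ii}X_i+\sum_{j\ne i}h_{ij}X_j+Z_i. \tag{1}$$
The noises are independent standard Gaussian variables, and each source has average power at most $P$. The coefficients $h_{ij}$ are fixed nonzero real numbers known to all nodes. The channel of [1] has all $h_{ij}=1$. We write
$$b=\rho^{1-\alpha},\qquad P=\rho^{2\alpha},\qquad \delta=[1-\alpha]^+,$$
with $\rho>1$ and $\alpha\ge0$. Thus $\mathrm{SNR}=\rho^2$ and $\mathrm{INR}=\rho^{2\alpha}$. Logarithms are to base 2.

The messages $W_i$ are independent and uniform. Each source may use private randomness. Destination $i$ must decode $W_i$ with vanishing error probability. With $W_{-i}=(W_j)_{j\ne i}$, we require
$$\limsup_{N\to\infty}\frac1N I(W_{-i};Y_i^N)\le \ell\log\rho,\qquad i=1,\dots,K. \tag{2}$$
The case $\ell=0$ is the secrecy constraint of [1], [3]. Let $C_\Sigma(\rho,\alpha,\ell)$ be the supremum of the achievable sum rates. The GDoF per user is the limit of $C_\Sigma/(K\log\rho)$ as $\rho\to\infty$.

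Let $\mathbb F_0=\mathbb Q(h_{ij}:i\ne j)$. Some of our results use the following condition:

**(G)** $h_{11},\dots,h_{KK}$ are algebraically independent over $\mathbb F_0$.

Since $\mathbb F_0$ is countable, (G) holds for almost all direct coefficients, whatever the cross coefficients are.

The curve described in Section I is
$$d_K(\alpha)=\begin{cases}
1-\alpha, & 0\le\alpha\le\frac12,\\[2pt]
\dfrac{1+(K-3)\alpha}{K-1}, & \frac12\le\alpha\le\frac23,\\[6pt]
\dfrac{K+(K-3)(2K-1-K\alpha)}{(K-1)(2K-3)}, & \frac23\le\alpha\le1-\frac1{2K},\\[6pt]
\delta+\dfrac{(K-1)\alpha}{2K-1}, & 1-\frac1{2K}\le\alpha\le2-\frac1K,\\[6pt]
\dfrac{K-2+[2-\alpha]^+}{K-1}, & \alpha\ge2-\frac1K.
\end{cases} \tag{3}$$
The "W" curve is $d_0(\alpha)=\min\{1,\ \max(\alpha,1-\alpha),\ \delta+\alpha/2\}$. For $\ell\ge0$, put
$$\bar d_K(\alpha,\ell)=\min\left\{d_0(\alpha),\ \ d_K(\alpha)+\frac{\ell}{K-1},\ \ \delta+\frac{(K-1)\alpha+\ell}{2K-1}\right\}. \tag{4}$$

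## III. UPPER BOUND ON THE SECRECY SUM RATE

In this section, all signals are vectors of length $N$, and floors act on coordinates. Entropies and mutual informations are divided by $N\log\rho$. The notation $A\lesssim B$ means $A\le B+c/\log\rho+o(1)$ as $N\to\infty$, where $c$ depends only on $K$ and the $h_{ij}$.

### A. Quantized Channel

We pass to an integer channel, in the manner of [10]. Suppose that $A\in\mathbb Z^N$ and $E\|A-f(B)\|^2\le cN\rho^{2e}$ for some function $f$ and some $e\ge0$. Then
$$H(A|B)\lesssim e. \tag{5}$$
To see this, add to $A$ an independent vector uniform on $[-\frac12,\frac12]^N$. The conditional differential entropy of the result equals $H(A|B)$, and the Gaussian maximum entropy bound applies.

For $j\ne i$, define
$$V_i=\lfloor X_i\rfloor,\quad V_{ij}=\lfloor h_{ij}X_j\rfloor,\quad T_i=\lfloor bh_{ii}X_i\rfloor,\quad S_i=\sum_{j\ne i}V_{ij},\quad \bar Y_i=T_i+S_i.$$
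Let
$$r_i=I(W_i;\bar Y_i),\quad x_i=H(V_i),\quad y_i=H(\bar Y_i),\quad g_i=I(X_i;\bar Y_i)=y_i-H(S_i).$$
The symbols $r,x,y,g$ denote averages over $i$. By data processing, $r_i\le g_i\le H(T_i)$ and $r_i\le I(W_i;T_i)$.

The vector $Y_i-\bar Y_i-Z_i$ lies in $[0,K)^N$ and is independent of $Z_i$. Hence
$$I(W_i;Y_i|\bar Y_i)\le h(Y_i-\bar Y_i)-h(Z_i)\lesssim0.$$
By Fano's inequality, the rate $R_i$ of user $i$ satisfies $R_i/\log\rho\lesssim r_i$. It therefore suffices to bound $r$.

By (5), each of $V_j$ and $V_{ij}$ has conditional entropy $\lesssim0$ given the other. Given either one, $T_j$ has conditional entropy $\lesssim\delta$. Independence of the sources gives $H(V_{ij})\le H(S_i)$. Averaging over $i\ne j$, and applying (5) to $\bar Y_i$, we obtain
$$x\lesssim y-g,\qquad y\lesssim\max(1,\alpha)=\alpha+\delta. \tag{6}$$

We next recover the bounds of [4]. First, $g_i\le H(T_i)\lesssim1$. Second, $g\lesssim x+\delta$, so (6) gives $2g\lesssim\alpha+2\delta$. Third, $g\lesssim y-x$, and $y_i-x_i\le H(\bar Y_i|V_i)\lesssim\max(\alpha,1-\alpha)$ by (5). Together,
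$$r\le g\lesssim d_0(\alpha). \tag{7}$$

### B. Leakage Through the Interference

Since $H(\bar Y_i|Y_i)\lesssim0$, constraint (2) gives $I(W_{-i};\bar Y_i)\lesssim\ell$. Independence of $T_i$ and $S_i$ gives $H(S_i|\bar Y_i)=H(T_i)-g_i$. Therefore
$$I(W_{-i};S_i)\lesssim\ell+x_i+\delta-g_i. \tag{8}$$

*1) All Interference Strengths:* This step extends the converse of [3] to unequal strengths. We have
$$\begin{aligned}
\sum_{j\ne i}r_j&\lesssim(K-1)\delta+I\big(W_{-i};(V_{ij})_{j\ne i}\big)\\
&\lesssim(K-1)\delta+I(W_{-i};S_i)+\sum_{j\ne i}x_j-H(S_i).
\end{aligned}$$
Insert (8) and average over $i$. This gives $(K-1)r\lesssim\ell+K\delta+Kx-y$. By (6),
$$(K-1)r+Kg\lesssim\ell+(2K-1)\delta+(K-1)\alpha. \tag{9}$$

*2) Strong Interference Regime:* Let $\alpha\ge1$, so that $b\le1$. Put $G_{ij}=\lfloor bh_{ij}X_j\rfloor$ and $G_i=\sum_{j\ne i}G_{ij}$. Up to a bounded rounding error, $bY_i-G_i$ equals $b^2h_{ii}X_i+bZ_i$. Since $b^2\sqrt P=\rho^{2-\alpha}$, (5) gives $H(G_i|Y_i)\lesssim[2-\alpha]^+$.

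Also, $H(T_j|G_{ij})\lesssim0$ and $H(G_{ij})\lesssim1$. The sum $G_i$ and any $K-2$ of its terms determine the last term. Hence
$$\sum_{j\ne i}r_j\lesssim I\big(W_{-i};(G_{ij})_{j\ne i}\big)\lesssim I(W_{-i};G_i)+K-2.$$
Using (2) and averaging,
$$(K-1)r\lesssim\ell+K-2+[2-\alpha]^+. \tag{10}$$

*3) Weak Interference Regime:* Let $\frac12\le\alpha\le1$. The top levels of each input reach the intended destination free of interference, so randomness placed there costs rate. To quantify this, put
$$\nu=b/\sqrt P\le1,\qquad Q_{ij}=\lfloor\nu h_{ij}X_j\rfloor,\qquad Q_i=\sum_{j\ne i}Q_{ij}.$$
Both $\bar Y_j/\sqrt P-\nu h_{jj}X_j$ and $Q_i-\nu S_i$ have bounded average power. By (5),
$$H(Q_{ij}|\bar Y_j)\lesssim0,\qquad H(\bar Y_j|Q_{ij})\lesssim\alpha,\qquad H(Q_i|S_i)\lesssim0.$$
The first inequality implies
$$H(Q_{ij}|W_j)\lesssim I(Q_{ij};\bar Y_j|W_j)\le I(X_j;\bar Y_j|W_j)=g_j-r_j.$$
The other two then give, for any $k\ne i$,
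$$\begin{aligned}
y_k-\alpha\lesssim H(Q_{ik})\le H(Q_i)&\le I(W_{-i};Q_i)+\sum_{j\ne i}H(Q_{ij}|W_j)\\
&\lesssim I(W_{-i};S_i)+\sum_{j\ne i}(g_j-r_j).
\end{aligned}$$
Insert (8) and average over all pairs $k\ne i$. Using $\alpha+\delta=1$ and $x-y\lesssim-g$, we obtain
$$(K-1)r\lesssim\ell+1+(K-3)g. \tag{11}$$

### C. Combining the Bounds

The first term of (4) is (7). The third follows from (9) and $r\le g$. For the second term, take the five ranges of (3) in order:

1. Use (7).
2. Use (11), with $g\lesssim\alpha$ from (7).
3. Add $K$ times (11) to $K-3$ times (9). The terms in $g$ cancel, leaving
$$(2K-3)(K-1)r\lesssim(2K-3)\ell+K+(K-3)(2K-1-K\alpha).$$
4. Use the third term of (4), which is at most the second in this range.
5. Use (10).

This proves the following result.

*Theorem 1:* Let $K\ge3$ and let all $h_{ij}$ be nonzero. There is a constant $c$, depending only on $K$ and the $h_{ij}$, such that for all $\rho>1$, $\alpha\ge0$ and $\ell\ge0$,
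$$C_\Sigma(\rho,\alpha,\ell)\le K\,\bar d_K(\alpha,\ell)\log\rho+c.$$
In particular, the secrecy sum capacity is at most $Kd_K(\alpha)\log\rho+c$.

*Remark 1:* For $b^2P>1$, the very strong interference condition [1, (24)] implies $\alpha\ge2$. The rate per user in [1, (22)] is then at least
$$\frac{K-2}{K-1}\log\rho-\frac{\log(K-1)}{K-1}.$$
By Theorem 1, the resulting sum rate cannot be improved by more than a constant depending on $K$. A constant gap result for the related many-to-one channel was proved in [11].

## IV. SECURE GENERALIZED DEGREES OF FREEDOM

Fix $\alpha$, and assume that (G) holds or that $\alpha\notin(2/3,2)$. We first design the input for one channel use and then apply an outer code. Entropies are now in bits. The scheme has two weights $\gamma,w\ge0$, chosen below. When (G) fails, we will have $\gamma=0$.

### A. Source Node

*1) Jamming Directions:* Put $z_j=1/h_{jj}$ and $\mathbf z=(z_1,\dots,z_{K-1})$. If (G) holds, let $\beta=z_K/(z_1+\dots+z_{K-1})$. Otherwise let $\beta=1$. Set $\mathbb F=\mathbb F_0(\beta)$.

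For $j<K$, let $\mathbf q_j$ be the $j$th unit vector of $\mathbb F^{K-1}$. Let $\mathbf q_K=(\beta,\dots,\beta)$. Any $K-1$ of these $K$ vectors are linearly independent. Under (G),
$$h_{jj}\langle\mathbf z,\mathbf q_j\rangle=1,\qquad j=1,\dots,K. \tag{12}$$

Under (G), the field $\mathbb F_0(\beta,z_1,\dots,z_{K-1})=\mathbb F_0(z_1,\dots,z_K)$ has transcendence degree $K$ over $\mathbb F_0$. Consequently,
$$z_1,\dots,z_{K-1}\ \text{are algebraically independent over }\mathbb F. \tag{13}$$

*2) Constellation:* The next lemma is a form of the monomial construction of [12], [13] that needs no assumption on the coefficients. Similar constructions appear in [14], [15]. Let $\mathcal C=\{1,\beta\}\cup\{h_{ij},\beta h_{ij}:i\ne j\}$.

*Lemma 1:* For every $\eta>0$, there is a finite set $\mathcal A\subset\mathbb F$, with $|\mathcal A|\ge2$, that has the following property. The set $\mathcal B$ of all sums of at most $2K$ terms $ca$, with $c\in\mathcal C$ and $a\in\mathcal A$, satisfies
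$$|\mathcal B|\le|\mathcal B-\mathcal B|\le|\mathcal A|^{1+\eta}.$$

*Proof:* Let $\Gamma_m$ be the additive group generated by the monomials of degree at most $m$ in the elements of $\mathcal C$. It is a free abelian group, and its rank $k_m\ge1$ is bounded by a polynomial in $m$. Hence $k_{m+1}<(1+\eta)k_m$ for some $m$.

Fix bases of $\Gamma_m$ and $\Gamma_{m+1}$. Let $\mathcal A$ consist of the elements of $\Gamma_m$ whose coordinates lie in $\{0,\dots,L-1\}$. Multiplication by any $c\in\mathcal C$ is a homomorphism from $\Gamma_m$ to $\Gamma_{m+1}$. Thus the elements of $\mathcal B-\mathcal B$ have coordinates of size $O(L)$ in $\Gamma_{m+1}$. So $|\mathcal A|=L^{k_m}$ and $|\mathcal B-\mathcal B|=O(L^{k_{m+1}})$. Take $L$ large. ∎

*3) Layers:* Fix $\eta\in(0,1)$ and the corresponding sets $\mathcal A,\mathcal B$. They do not depend on $\rho$. Put
$$n=\frac{1-\eta}{1+\eta}\cdot\frac{\log\rho}{\log|\mathcal A|}.$$
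All message and jamming symbols below are independent and uniform on $\mathcal A$.

A *masked vector* of user $j$ is
$$\mathbf a_j=\mathbf v_j+u_j\mathbf q_j.$$
Here $u_j$ is a jamming symbol. The vector $\mathbf v_j$ has a zero in position $\min(j,K-1)$ and message symbols in its other $K-2$ positions. Note that $\mathbf a_j$ determines both $u_j$ and $\mathbf v_j$.

User $j$ forms three kinds of components, each from fresh symbols.

- **Private layers.** There are $\lfloor\delta n\rfloor$ of them. Each consists of one message symbol $p_j$.
- **Sum groups.** There are $\lfloor wn/(K-1)\rfloor$ of them. Each consists of $K-1$ layers, namely the coordinates of $\rho^\alpha\mathbf a_j$. Here the users hide one another in their sum, as in [1], [2].
- **Jamming layers.** There are $\lfloor\gamma n\rfloor$ of them. Each has the value
$$\rho^{\alpha-\delta}\big(\langle\mathbf z,\mathbf a_j\rangle+b\,v_j^0\big),$$
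where $v_j^0$ is one more message symbol.

Let $X_{j,l}$ be the $l$th layer of user $j$, with the same numbering for all users. The channel input is
$$X_j=(\log\rho)^{-2}\sum_l t_lX_{j,l}.$$
The numbers $t_l\in[1,2]$ are public and common to all users. There are $O(\log\rho)$ layers, each of size $O(\rho^\alpha)$. Hence $X_j^2\le P$ for large $\rho$.

Let $M_j$ be the list of message symbols of user $j$. Then
$$H(M_j)=\left(\delta+(K-1)\gamma+\frac{K-2}{K-1}\,w\right)\frac{1-\eta}{1+\eta}\log\rho-O(1). \tag{14}$$

### B. Destination Node

We list what each component contributes to $Y_i$, omitting the factor $(\log\rho)^{-2}t_l$. Within a component, write
$$\mathbf s_i=\sum_{j\ne i}h_{ij}\mathbf a_j,\qquad \sigma_i=u_i+\sum_{j\ne i}h_{ij}v_j^0.$$

A private layer contributes $\rho^{1-\alpha}h_{ii}p_i$ on the direct link. We collect the cross-link contributions of all private layers, with their factors, into a residual $E_i$. For large $\rho$, $|E_i|\le1$.

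The layers of a sum group contribute the coordinates of $\rho\,h_{ii}\mathbf a_i+\rho^\alpha\mathbf s_i$.

By (12), a jamming layer contributes
$$\rho^{\alpha-\delta}\Big[b^2h_{ii}v_i^0+b\big(h_{ii}\langle\mathbf z,\mathbf v_i\rangle+\sigma_i\big)+\langle\mathbf z,\mathbf s_i\rangle\Big]. \tag{15}$$

The *digits* at destination $i$ are:

- $p_i$, in a private layer;
- the coordinates of $\mathbf a_i$ and $\mathbf s_i$, in a sum group;
- $v_i^0$, the $K-2$ message symbols in $\mathbf v_i$, $\sigma_i$ and the coordinates of $\mathbf s_i$, in a jamming layer.

Every digit lies in $\mathcal B$. It is multiplied by a fixed nonzero coefficient and by a power $\rho^e$. We call $e$ its *level*. The list $D_i$ of all digits determines $M_i$, and
$$Y_i=F_i(D_i)+E_i+Z_i \tag{16}$$
for a linear map $F_i$.

Within one layer, the coefficients of digits at the same level are linearly independent over $\mathbb F$. We check this for each kind of layer.

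A private layer has only one digit. In a layer of a sum group, the two digits share a level only if $\alpha=1$. Then (G) holds, and $h_{ii}\notin\mathbb F$ by (12) and (13).

For a jamming layer, multiply all the coefficients in (15) by $z_i$. We obtain
$$1;\qquad z_i\ \text{ and }\ z_k\ \ (k<K,\ k\ne\min(i,K-1));\qquad z_iz_1,\dots,z_iz_{K-1}.$$
Since $z_K=\beta(z_1+\dots+z_{K-1})$, these are homogeneous polynomials in $z_1,\dots,z_{K-1}$ over $\mathbb F$, of degrees $0$, $1$ and $2$. They are linearly independent within each degree. By (13), all $2K-1$ numbers are linearly independent over $\mathbb F$.

We say that the *load condition* holds if, for each level $e$ in use, at most $en$ digits at a destination have level at most $e$. In particular, all levels in use are then positive.

The next lemma is a random projection argument. Related arguments, with a generic contraction ratio or generic channel gains, appear in [14], [16].

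*Lemma 2:* Under the load condition, the $t_l$ can be chosen so that, at every destination, the minimum distance between the values of $F_i$ on distinct digit lists tends to infinity with $\rho$.

*Proof:* Choose the $t_l$ independently and uniformly from $[1,2]$. Let $e_0>0$ be the lowest level in use, and put $\tau=\eta e_0/2$.

Consider a nonzero difference of two digit lists. Let $e$ be the highest level at which it is nonzero, and let $\xi_l$ be its contribution in layer $l$. Choose a layer $l^*$ that has a nonzero digit difference at level $e$.

By the linear independence above, the coefficient of $\rho^e$ in $\xi_{l^*}$ is nonzero. This coefficient, and those of the lower powers, range over finite sets that do not depend on $\rho$. Hence $|\xi_{l^*}|\ge c_0\rho^e$ for large $\rho$, with a uniform $c_0>0$. Conditioning on the other $t_l$ gives
$$\Pr\Big(\Big|\sum_l t_l\xi_l\Big|<\rho^\tau\Big)\le\frac{2\rho^{\tau-e}}{c_0}.$$

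The number of differences with highest level $e$ is at most $|\mathcal B-\mathcal B|^{en}\le\rho^{(1-\eta)e}$. A union bound over differences, levels and destinations gives a failure probability $O(\rho^{-\tau})$. So some choice of the $t_l$ gives minimum distance at least $\rho^\tau/(\log\rho)^2$ at all destinations. ∎

Fix such a choice. By (16), $D_i$ can be estimated from $Y_i$ with vanishing error probability. Fano's inequality gives
$$I(M_i;Y_i)=H(M_i)-o(\log\rho). \tag{17}$$
It remains to choose weights that satisfy the load condition.

*1) Strong Interference Regime:* Let $\alpha\ge1$. The levels are $2-\alpha\le1\le\alpha$. In units of $n$, they hold at most $\gamma$, $(K-1)\gamma+w$ and $(K-1)\gamma+w$ digits. The load condition follows from
$$\gamma\le[2-\alpha]^+,\qquad K\gamma+w\le1,\qquad (2K-1)\gamma+2w\le\alpha. \tag{18}$$
We choose:

| Range | $\gamma$ | $w$ |
|---|---|---|
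| $1\le\alpha\le2-\frac1K$ | $\frac{\alpha}{2K-1}$ | $0$ |
| $2-\frac1K\le\alpha\le2$ | $2-\alpha$ | $1-K\gamma$ |
| $\alpha\ge2$ | $0$ | $1$ |

In the first row, $\gamma\le1/K\le2-\alpha$, so (18) holds. In the second, all three inequalities are equalities. The third row is immediate.

*2) Weak Interference Regime:* Let $\alpha<1$. The levels are $1-\alpha$, $2\alpha-1$, $\alpha$ and $1$. In units of $n$, they hold at most $\delta$, $(K-1)\gamma$, $(K-1)\gamma+w$ and $\gamma+w$ digits. We choose:

| Range | $\gamma$ | $w$ |
|---|---|---|
| $0\le\alpha\le\frac12$ | $0$ | $0$ |
| $\frac12\le\alpha\le\frac23$ | $0$ | $2\alpha-1$ |
| $\frac23\le\alpha\le1-\frac1{2K}$ | $\frac{3\alpha-2}{2K-3}$ | $1-\alpha-\gamma$ |
| $1-\frac1{2K}\le\alpha<1$ | $\frac{\alpha}{2K-1}$ | $0$ |

All weights are nonnegative, and the levels in use increase in the order listed. The load condition holds at level $1-\alpha=\delta$, which settles the first row. For the other rows, it suffices that
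$$(K-1)\gamma\le[3\alpha-2]^+,\qquad \delta+2(K-1)\gamma+w\le\alpha,\qquad (2K-1)\gamma+2w\le\alpha. \tag{19}$$

In the second row, the middle inequality is an equality, and the last says $\alpha\le2/3$. In the third row, the last two are equalities, and the first follows from $K-1\le2K-3$.

In the fourth row, the last inequality is an equality and $\delta\le\gamma$. This gives the middle inequality. It also gives $3\alpha-2=\alpha-2\delta\ge(2K-3)\gamma$, and hence the first.

In each of the seven rows, substitution shows that
$$\delta+(K-1)\gamma+\frac{K-2}{K-1}\,w=d_K(\alpha),\qquad K\gamma+w\le1. \tag{20}$$

### C. Equivocation Rate

We bound $\Lambda=\max_i I(M_{-i};Y_i|M_i)$. By (16),
$$I(M_{-i};Y_i|D_i,M_i)\le h(E_i+Z_i)-h(Z_i)\le\tfrac12.$$
The components are independent, so $I(M_{-i};D_i|M_i)$ is a sum of one term per component. Private layers contribute zero.

In a sum group, $(\mathbf a_i,M_i)$ is independent of $(\mathbf s_i,M_{-i})$. Given the messages, $\mathbf s_i$ determines $\sum_{j\ne i}h_{ij}u_j\mathbf q_j$. It therefore determines all $u_j$ with $j\ne i$. The contribution is
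$$H(\mathbf s_i)-H(\mathbf s_i|M_{-i})\le(K-1)\log\frac{|\mathcal B|}{|\mathcal A|}\le(K-1)\eta\log|\mathcal A|.$$

In a jamming layer, the only digits not fixed by $M_i$ are the $K$ digits $(\sigma_i,\mathbf s_i)$. Given the messages, $\sigma_i$ determines $u_i$, and $\mathbf s_i$ determines the other $K-1$ jamming symbols. The contribution is at most $K\log(|\mathcal B|/|\mathcal A|)\le K\eta\log|\mathcal A|$.

Adding these terms and using (20),
$$\Lambda\le(K\gamma+w)\,n\eta\log|\mathcal A|+\tfrac12\le\eta\log\rho+\tfrac12. \tag{21}$$

We now use [3, Theorem 2], with no external eavesdropper. It states that if the pairs $(M_j,X_j)$ are mutually independent and meet the power constraint, then the rates
$$R_j=\Big[I(M_j;Y_j)-\max_{i\ne j}I(M_j;Y_i|M_{-j})\Big]^+$$
are achievable under (2) with $\ell=0$. By the chain rule, the subtracted term is at most $\Lambda$. From (14), (17), (20) and (21), each user obtains
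$$R_j\ge\left(\frac{1-\eta}{1+\eta}\,d_K(\alpha)-\eta-o(1)\right)\log\rho.$$
Let $\rho\to\infty$ and then $\eta\to0$. Together with Theorem 1, this proves the main result.

*Theorem 2:* Let $K\ge3$, $\alpha\ge0$, and let all $h_{ij}$ be nonzero. If (G) holds, or if $\alpha\notin(2/3,2)$, then
$$\lim_{\rho\to\infty}\frac{C_\Sigma(\rho,\alpha,0)}{\log\rho}=K\,d_K(\alpha).$$
The limit is attained with equal rates for all users.

*Remark 2:* Take unit cross coefficients and $h_{ii}=\exp(\sqrt{\pi_i}/m)$, where the $\pi_i$ are distinct primes and $m$ is a positive integer. Then (G) holds by the Lindemann–Weierstrass theorem. These explicit channels attain the whole curve and converge to the channel of [1] as $m\to\infty$. Unit cross coefficients form a null set, so the almost-everywhere statement of [3] does not cover them even at $\alpha=1$.

*Remark 3:* Some hypothesis on the coefficients is necessary. If $\alpha=1$ and all $h_{ij}=1$, the destinations have statistically equivalent outputs, and the secrecy capacity is zero.

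### D. Partial Secrecy

For $\ell>0$, we also use outer codebooks drawn i.i.d. from the laws of the $M_j$, with no binning. They achieve the rates $I(M_j;Y_j)$ with leakage at most $\Lambda$ bits per channel use.

To check the leakage, let $M=(M_1,\dots,M_K)$, and let $\phi_i(m)$ be the relative entropy of the law of $Y_i$ given $M=m$ with respect to its law given $M_i=m_i$. For any fixed codebooks,
$$I(W_{-i};Y_i^N)\le I(M_{-i}^N;Y_i^N|M_i^N)\le E\sum_{k=1}^N\phi_i(M(k)).$$
Over the random ensemble, $N^{-1}\sum_k\phi_i(M(k))$ converges in $L^1$ to $I(M_{-i};Y_i|M_i)$. Hence one choice of codebooks is reliable and meets all $K$ leakage bounds.

We now identify achievable pairs of normalized leakage and GDoF per user. Theorem 2 gives the point $A_0=(0,d_K(\alpha))$.

Next, count the symbols $u_j$ in the sum groups as message symbols. Destination $j$ recovers them from $\mathbf a_j$. Each group now leaks at most $(K-1)\log|\mathcal B|$ bits, so $\Lambda\le(w+\eta)\log\rho+\frac12$. As $\eta\to0$, this gives
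$$A_1=\Big(w,\ d_K(\alpha)+\frac{w}{K-1}\Big)=\big(w,\ \delta+(K-1)\gamma+w\big).$$
The segment $A_0A_1$ lies on the line given by the second term of (4). If $\alpha\notin(2/3,2)$, the tables show that $A_1$ already has GDoF $d_0(\alpha)$.

If $2/3<\alpha<2$, the tables give $(2K-1)\gamma+2w=\alpha$. So $w\le\alpha/2$, and $A_1$ also lies on the line given by the third term of (4). Apply the construction of $A_1$ with the weights $(\gamma,w)=(0,\alpha/2)$, which satisfy (18) or (19). This gives
$$A_2=(\alpha/2,\ \delta+\alpha/2).$$
This point lies on the same line and has GDoF $d_0(\alpha)$.

Time sharing between consecutive points therefore reaches (4). For $\ell>0$, the excess normalized leakage of at most $\eta+o(1)$ is removed by keeping the sources silent for a fraction of the time. This fraction vanishes as $\rho\to\infty$ and then $\eta\to0$. With Theorem 1, we obtain the following result.

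*Theorem 3:* Under the hypotheses of Theorem 2, for every $\ell\ge0$,
$$\lim_{\rho\to\infty}\frac{C_\Sigma(\rho,\alpha,\ell)}{\log\rho}=K\,\bar d_K(\alpha,\ell).$$

### E. Numerical Results

The table lists the GDoF per user for $K=3$ under (G). The last row uses only private layers and sum groups, with $w=d_0(\alpha)-\delta$. It matches the very strong interference result of [1] at $\alpha\ge2$, and the limiting sum value $3/4$ of [1] at $\alpha=1$.

| $\alpha$ | $1/2$ | $2/3$ | $5/6$ | $1$ | $5/3$ | $\ge2$ |
|---|---|---|---|---|---|---|
| No secrecy, $d_0$ | $1/2$ | $2/3$ | $7/12$ | $1/2$ | $5/6$ | $1$ |
| Secure optimum, $d_3$ | $1/2$ | $1/2$ | $1/2$ | $2/5$ | $2/3$ | $1/2$ |
| No jamming layers | $1/2$ | $1/2$ | $3/8$ | $1/4$ | $5/12$ | $1/2$ |

Under (G), very strong interference is not the best strong interference regime for secrecy. Over $\alpha\ge1$, the secure sum GDoF has its maximum $K-1$ at $\alpha=2-1/K$, and then falls to $K(K-2)/(K-1)$.

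At $\alpha=1$, (3) gives the value of [3]. Setting $K=2$ in (3) gives the curve of [6].

## V. CONCLUSION

We have determined the secure sum GDoF of the $K$-user ($K\ge3$) Gaussian interference channel with symmetric link strengths, for every interference exponent and every leakage level. The result holds for all nonzero cross coefficients and almost all direct coefficients, and for all nonzero coefficients when $\alpha\le2/3$ or $\alpha\ge2$. The rate of [1] under very strong interference can be improved by at most a constant. For $2/3<\alpha<2$ and generic direct gains, the optimum is reached by letting each jamming symbol protect messages on its direct link and on all of its cross links at once. Our lower bounds have an $o(\log\rho)$ error term, and we do not claim a constant gap for them.

## REFERENCES

[1] X. He and A. Yener, "K-user interference channels: Achievable secrecy rate and degrees of freedom," arXiv:0905.2643, 2009.

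[2] O. O. Koyluoglu, H. El Gamal, L. Lai, and H. V. Poor, "Interference alignment for secrecy," *IEEE Trans. Inf. Theory*, 2011; arXiv:0810.1187.

[3] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015; arXiv:1305.7214.

[4] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[5] S. A. Jafar and S. Vishwanath, "Generalized degrees of freedom of the symmetric Gaussian K user interference channel," *IEEE Trans. Inf. Theory*, 2010; arXiv:0804.4489.

[6] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256, 2018.

[7] C. Geng, R. Tandon, and S. A. Jafar, "On the symmetric 2-user deterministic interference channel with confidential messages," in *Proc. IEEE GLOBECOM*, 2015.

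[8] C. Geng and S. A. Jafar, "Secure GDoF of K-user Gaussian interference channels: When secrecy incurs no penalty," *IEEE Commun. Lett.*, 2015.

[9] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

[10] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," *Eur. Trans. Telecommun.*, 2008.

[11] X. He and A. Yener, "The Gaussian many-to-1 interference channel with confidential messages," arXiv:1005.0624, 2010.

[12] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[13] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

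[14] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[15] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, 2016.

[16] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees of freedom to constant-gap capacity approximations," *IEEE Trans. Inf. Theory*, 2013.
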